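\documentclass[a4paper,10pt]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{dsfont}

\newcommand{\ud}{\, \mathrm{d}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ham}{\mathcal{H}}
\newcommand{\Fil}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\unit}{\mathbf{e}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Sharp integrability conditions for the sufficient stochastic maximum principle with regime switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a series test which decides exactly which sublinear moment conditions can replace the square-integrability conditions in Donnelly's sufficient maximum principle, for a finite horizon and finitely many regimes. If the Markov chain can reach a cycle of regimes, then the square root of the predictable quadratic variation of the jump term need only lie in $L/(\log L)^{3/2}$. For every such chain, counterexamples show that the exponent $3/2$ cannot be increased, even when the adjoint processes are bounded. The corresponding exponent for the Brownian term is $1$. If no cycle can be reached, then the jump term needs no moment condition.
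\end{abstract}

\section{Introduction}

Our purpose is to find how far the integrability conditions in the sufficient stochastic maximum principle of \citet[Theorem 4.1]{donnelly} can be weakened. When a candidate control is compared with a competitor, two stochastic integrals appear, one driven by the Brownian motion and one by the Markov chain. Donnelly's conditions (4.1)--(4.3) make both of them square-integrable. We replace these conditions by general sublinear moment conditions, prove the maximum principle when an explicit series diverges, and construct counterexamples whenever it converges.

To describe a special case, let $S^2$ and $A^2$ be the predictable quadratic variations at the terminal time of the Brownian integral and of the Markov chain integral, and consider the conditions
\begin{equation} \label{EQNintro}
\E \frac{S}{\log^{\beta_0}(e+S)} < \infty, \qquad \E \frac{A}{\log^{\beta}(e+A)} < \infty .
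\end{equation}
If the chain can reach a cycle of regimes, then (\ref{EQNintro}) can replace Donnelly's conditions if and only if $\beta_0 \leq 1$ and $\beta \leq 3/2$. If it cannot, then the threshold for $\beta_0$ is the same and the second condition can be deleted. The answer does not depend on the sizes of the non-zero transition rates or on the length of the finite horizon.

The square-integrability conditions go back to the jump-diffusion theorem of \citet{fos}, and they are kept in later regime-switching versions such as \citet{deshpande} and \citet{some}. \citet{ding} avoid assuming them, by deriving the required integrability from Lipschitz and growth assumptions for square-integrable controls. We make no such assumptions on the coefficients.

The underlying question is when a local martingale has mean zero. The Burkholder--Davis--Gundy inequality gives $\beta_0=\beta=0$. Under various side conditions, \citet{agy}, \citet{novikov} and \citet{ely} show that a loss of mean forces the square root of the quadratic variation to have a tail of order $1/y$, and \citet{liptser} prove such a result for martingales with bounded jumps. This tail corresponds to the exponent $1$, so the Brownian threshold by itself is classical in substance. A Brownian motion stopped at a fixed level shows that no criterion valid for all local martingales can go beyond that exponent. \citet{hulley} characterize uniform integrability without restrictions on the jumps, but in terms of the running supremum and the jumps at exit times rather than the integrands.

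For equations driven by a marked point process alone, \citet{cfj} show that backward equations have unique solutions without any integrability when the number of points is bounded, and otherwise they work in a weighted $L^1$ class; see also \citet{ruf}. Our result for chains without a cycle is a counterpart of the first of these facts in the presence of a Brownian motion. To our knowledge, the passage beyond the exponent $1$, the threshold $3/2$ and the joint series test are new. The gain is possible because a doubling strategy on a Markov chain pays for its speed in quadratic variation, while a Brownian one can be run arbitrarily fast at no extra cost.

Section \ref{SECmodel} fixes the model, and Section \ref{SECproblem} states the control problem and the series test. The maximum principle is in Section \ref{SECsmp}. It rests on a form of Wald's identity, which is proved in Section \ref{SECwald}. Section \ref{SECsharp} contains the counterexamples. In Section \ref{SECappl} we evaluate the test for the logarithmic conditions (\ref{EQNintro}).

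\section{The regime-switching diffusion model} \label{SECmodel}

Fix $T \in (0,\infty)$. Let $W$ be an $N$-dimensional Brownian motion and let $\alpha$ be an independent Markov chain on $I=\{1,\ldots,D\}$ with generator $(g_{ij})$ and initial state $i_0$. Their joint augmented filtration is $\{\Fil_t\}$. For $i \neq j$, let $N_{ij}(t)$ count the switches from $i$ to $j$ up to time $t$, and put
\[
\lambda_{ij}(t) := g_{ij} \ind_{\{\alpha(t_-)=i\}}, \qquad M_{ij}(t) := N_{ij}(t) - \int_0^t \lambda_{ij}(s) \ud s .
\]
The symbol $\sum_{j \neq i}$ denotes a sum over all ordered pairs of distinct states. With $\Lambda := 1+\max_i |g_{ii}|$ we have $\sum_{j \neq i} \lambda_{ij} \leq \Lambda$.

Draw an edge from $i$ to $j \neq i$ when $g_{ij}>0$. We call the chain \emph{cyclic} if a directed cycle can be reached from $i_0$, and \emph{acyclic} otherwise. Every irreducible chain with $D \geq 2$ is cyclic. An acyclic chain switches at most $D-1$ times.

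For a progressively measurable $\R^N$-valued process $K$ and a previsible process $H=(H_{ij})_{i \neq j}$, define the random variables
\[
\|K\| := \bigg( \int_0^T |K(t)|^2 \ud t \bigg)^{1/2}, \qquad
\|H\|_r := \bigg( \sum_{j \neq i} \int_0^T |H_{ij}(t)|^r \lambda_{ij}(t) \ud t \bigg)^{1/r}.
\]
We call $(K,H)$ a \emph{pair of integrands} if $\|K\|$ and $\|H\|_1$ are finite a.s. In that case
\begin{equation} \label{EQNL}
L(t) := \int_0^t K^\top(s) \ud W(s) + \sum_{j \neq i} \int_0^t H_{ij}(s) \ud M_{ij}(s)
\end{equation}
is a local martingale. From now on we fix $r \in (1,\infty)$ and write $\theta := 1-1/r$. The predictable quadratic variation corresponds to $r=2$. The letter $C$ denotes finite deterministic constants which may change from line to line and never depend on a summation index.

\section{The control problem} \label{SECproblem}

We use the setting of \citet[Section 3]{donnelly}, with a fixed initial state. A control is an adapted c\`adl\`ag process $u$ with values in a set $\mathcal{U} \subset \R^P$. The state equation in $\R^N$ and the reward are
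\begin{equation} \label{EQNstate}
\ud X(t) = b(t,X(t),u(t),\alpha(t_-)) \ud t + \sigma(t,X(t),u(t),\alpha(t_-)) \ud W(t),
\end{equation}
\[
R(u) := \int_0^T f(t,X(t),u(t),\alpha(t)) \ud t + h(X(T),\alpha(T)),
\]
where $b$, $\sigma$, $f$ are continuous and each $h(\cdot,i)$ is continuously differentiable. The control is \emph{admissible} if (\ref{EQNstate}) has a unique strong solution and $R(u)$ is integrable. We wish to maximize $J(u) := \E R(u)$.

The Hamiltonian
\[
\Ham(t,x,v,i,p,q) := f(t,x,v,i) + b^\top(t,x,v,i)\, p + \mathrm{tr}\big(\sigma^\top(t,x,v,i)\, q\big)
\]
is assumed differentiable in $x$. For an admissible control $\hat u$ with state $\hat X$, the adjoint equation is
\begin{equation} \label{EQNadjoint}
\left\{ \begin{aligned}
\ud \hat p(t) &= -\nabla_x \Ham(t,\hat X(t),\hat u(t),\alpha(t),\hat p(t),\hat q(t)) \ud t + \hat q(t) \ud W(t) + \sum_{j \neq i} \hat\eta_{ij}(t) \ud M_{ij}(t), \\
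\hat p(T) &= \nabla_x h(\hat X(T),\alpha(T)),
\end{aligned} \right.
\end{equation}
with $\hat p, \hat\eta_{ij} \in \R^N$ and $\hat q \in \R^{N \times N}$. A solution is only required to have an a.s. integrable drift and, in each coordinate, a pair of integrands. The structural hypotheses of Donnelly's theorem are the following.
\begin{enumerate}
\item[(H1)] For each $t$, $\hat u(t)$ maximizes $v \mapsto \Ham(t,\hat X(t),v,\alpha(t),\hat p(t),\hat q(t))$ over $\mathcal{U}$.
\item[(H2)] Each $h(\cdot,i)$ is concave.
\item[(H3)] For each $(t,i)$, the maximum $\hat\Ham(x) := \max_{v \in \mathcal{U}} \Ham(t,x,v,i,\hat p(t),\hat q(t))$ exists and is concave in $x$.
\end{enumerate}
For an admissible competitor $u$ with state $X$, let $\sigma(t)$ and $\hat\sigma(t)$ be the diffusion coefficients along $(X,u)$ and $(\hat X,\hat u)$, and define the pair of integrands
\[
K^u := (\sigma-\hat\sigma)^\top \hat p + \hat q^\top (X-\hat X), \qquad H^u_{ij} := (X-\hat X)^\top \hat\eta_{ij}.
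\]
Donnelly's conditions (4.1) and (4.2) ask that the two terms of $K^u$ be square-integrable, and her condition (4.3) asks the same of each coordinate's contribution to $H^u$. They imply $\E \|K^u\|^2 + \E \|H^u\|_2^2 < \infty$.

A \emph{gauge} is a non-decreasing function $\Psi$ on $[0,\infty)$ such that $\Psi(y)/y$ is non-increasing, normalized by $\Psi(y)=y$ for $y \leq 1$. We set $\Psi(\infty) := \infty$. Every gauge satisfies
\begin{equation} \label{EQNgauge}
\Psi(y) \leq y, \qquad \Psi(x+y) \leq \Psi(x)+\Psi(y), \qquad \Psi(cy) \leq c\,\Psi(y) \quad \textrm{for } c \geq 1 .
\end{equation}
Given two gauges $\Phi$ and $\Psi$, we study the moment conditions
\begin{equation} \label{EQNmomK}
\E\, \Phi(\|K^u\|) < \infty
\end{equation}
and
\begin{equation} \label{EQNmomH}
\E\, \Psi(\|H^u\|_r) < \infty .
\end{equation}
Write $\phi(y) := \Phi(y)/y$ and $\psi(y) := \Psi(y)/y$. For $n \geq 1$ put
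\[
c_n := \phi(n!) \log(en), \qquad \eps_n := \psi(n!)^{r/(2r-1)}, \qquad
\mu_n := \begin{cases} \min(c_n,\eps_n) & \textrm{if the chain is cyclic,} \\ c_n & \textrm{if it is acyclic.} \end{cases}
\]
Note that $0<\eps_n \leq 1$ and $\psi(n!) = \eps_n^{1+\theta}$. The \emph{series test} is the condition
\begin{equation} \label{EQNtest}
\sum_{n=1}^\infty \mu_n = \infty .
\end{equation}

\section{Sufficient stochastic maximum principle} \label{SECsmp}

We first show that the series test is sufficient. Its necessity is Theorem \ref{THMsharp}.

\begin{thm}[Sufficient stochastic maximum principle] \label{THMsmp}
Assume (\ref{EQNtest}). Let $\hat u$ be admissible and let $(\hat p,\hat q,\hat\eta)$ be a solution of (\ref{EQNadjoint}) for which (H1)--(H3) hold. Then $J(u) \leq J(\hat u)$ for every admissible $u$ which satisfies (\ref{EQNmomK}) and, if the chain is cyclic, (\ref{EQNmomH}). In particular, if all admissible controls satisfy these conditions, then $\hat u$ is optimal.
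\end{thm}

The proof needs the following result, which is established in Section \ref{SECwald}.

\begin{thm}[Wald's identity] \label{THMwald}
Assume (\ref{EQNtest}). Let $(K,H)$ be a pair of integrands with $\E\,\Phi(\|K\|)<\infty$ and, if the chain is cyclic, $\E\,\Psi(\|H\|_r)<\infty$. Then the local martingale (\ref{EQNL}) satisfies
\[
\E\, L(T)^+ = \E\, L(T)^- \quad \textrm{in } [0,\infty].
\]
\end{thm}

\begin{proof}[Proof of Theorem \ref{THMsmp}]
We apply the concavity argument of \citet{fos} and \citet{donnelly} path by path. Fix $t$, take $i=\alpha(t)$, and suppress the arguments $t$, $i$, $\hat p$ and $\hat q$. The finite concave function $\hat\Ham$ has a supergradient $a$ at $\hat X$. By (H1),
\[
\Ham(x,v) \leq \hat\Ham(x) \leq \Ham(\hat X,\hat u) + a^\top (x-\hat X), \qquad \forall (x,v) \in \R^N \times \mathcal{U}.
\]
Taking $v=\hat u$ and using differentiability in $x$, we find $a=\nabla_x \Ham(\hat X,\hat u)$. By (H2), integration-by-parts and the definition of $\Ham$,
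\[
\begin{split}
R(u)-R(\hat u) & \leq \int_0^T \big( f(X,u)-f(\hat X,\hat u) \big) \ud t + \big(X(T)-\hat X(T)\big)^\top \hat p(T) \\
& = \int_0^T \Big( \Ham(X,u)-\Ham(\hat X,\hat u) - (X-\hat X)^\top \nabla_x \Ham(\hat X,\hat u) \Big) \ud t + L(T) \; \leq \; L(T),
\end{split}
\]
where $L$ is given by (\ref{EQNL}) with the integrands $(K^u,H^u)$. Both rewards are integrable, so $L(T)^-$ is integrable. Theorem \ref{THMwald} now shows that $L(T)$ is integrable with mean zero, and so $J(u) \leq J(\hat u)$.
\end{proof}

\section{Proof of Wald's identity} \label{SECwald}

We reduce the theorem to a statement about a non-negative local martingale. At any high level, the mass lost by this process is bounded by the sum of a Brownian term and a jump term. We then show that both terms are summable over suitable levels with the weights $\mu_n$.

Fix $z_0>0$ and let $Z$ solve
\[
\ud Z(t) = K^\top(t) \ud W(t) + \sum_{j \neq i} \max\big(H_{ij}(t),-Z(t_-)\big) \ud M_{ij}(t), \qquad Z(0)=z_0,
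\]
stopped at $\zeta := \inf\{t : Z(t) \leq 0\}$. Between switches, $Z-\int K^\top \ud W$ solves an ordinary differential equation with Lipschitz constant $\Lambda$, so $Z$ is well defined. A switch from $i$ to $j$ moves $Z$ to $(Z(t_-)+H_{ij}(t))^+$. Thus $Z$ is a non-negative local martingale, and hence a supermartingale. Before $\zeta$ it has the same jumps and Brownian part as $L$, and its drift between switches is no larger. Therefore
\begin{equation} \label{EQNcompare}
Z(T) \leq (z_0+L(T))^+ .
\end{equation}
The integrands of $Z$ are no larger in absolute value than those of $L$, so they satisfy the same moment conditions. Until the last step of the proof, $(K,H)$ denotes the integrands of $Z$. They vanish after $\zeta$, and $H_{ij}(t) \geq -Z(t_-)$. We write $S := \|K\|$ and $A := \|H\|_r$.

Let $F$ be a concave $C^2$ function on $[0,\infty)$ with values in a bounded interval $[0,\bar F]$. For $z \geq 0$ and $w \geq -z$ put $\Delta_F(z,w) := F(z)+F'(z)w-F(z+w) \geq 0$, and define the continuous increasing process
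\begin{equation} \label{EQNV}
V^F(t) := \frac12 \int_0^t |F''(Z)|\,|K|^2 \ud s + \sum_{j \neq i} \int_0^t \Delta_F(Z,H_{ij}) \lambda_{ij} \ud s .
\end{equation}
By It\^o's formula, $F(Z)+V^F$ is a local martingale. Localizing, and using bounded and monotone convergence, we get for every stopping time $\tau \leq T$
\begin{equation} \label{EQNpotential}
\E\big( V^F(T)-V^F(\tau) \,\big|\, \Fil_\tau \big) = F(Z(\tau)) - \E\big( F(Z(T)) \,\big|\, \Fil_\tau \big) \leq \bar F .
\end{equation}
The next lemma is a standard consequence of such a bound.

\begin{lem} \label{LEMtrunc}
Let $Q$ be a continuous, adapted, increasing process with $Q(0)=0$ and $\ud Q \leq c \ud V^F$. Then for every $s>0$,
\[
\E\, Q(T) \leq (1+c\bar F/s)\, \E \min(Q(T),s).
\]
\end{lem}

\begin{proof}
Let $\tau := \inf\{t : Q(t) \geq s\} \wedge T$, so that $Q(\tau)=\min(Q(T),s)$. By (\ref{EQNpotential}), $\E(Q(T)-Q(\tau)) \leq c \bar F\, \Prob(\tau<T) \leq c \bar F\, \E Q(\tau)/s$.
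\end{proof}

Fix a concave, non-decreasing $C^2$ function $F_1$ which equals $z$ on $[0,1]$ and is constant on $[2,\infty)$. Put $F_y(z) := yF_1(z/y)$, so that $0 \leq F_y(z) \leq \min(z,2y)$ and $0 \leq F_y' \leq 1$. Let $B(y)$ and $\Gamma(y)$ be the expectations of the first and second terms of (\ref{EQNV}) for $F=F_y$ and $t=T$. From (\ref{EQNpotential}) with $\tau=0$,
\begin{equation} \label{EQNdefect}
B(y)+\Gamma(y) \leq z_0 \quad \textrm{for all } y>0, \qquad
z_0-\E Z(T) \leq B(y)+\Gamma(y) \quad \textrm{for } y \geq z_0 .
\end{equation}

\begin{lem} \label{LEMbrown}
If $\E\,\Phi(S)<\infty$, then $\sum_{k \geq 0} \phi(2^k) B(2^k)<\infty$.
\end{lem}

\begin{proof}
Let $y$ range over $1,2,4,\ldots$, and call $y$ \emph{flat} if $\Phi(y)<\frac32 \Phi(y/2)$. At a flat level $\phi(y)<\frac34 \phi(y/2)$. Hence $\phi$ decreases geometrically along the flat levels, and these contribute a finite sum because $B \leq z_0$.

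Since $|F_y''| \leq C/y$, the first term of (\ref{EQNV}) is at most $CS^2/y$. Lemma \ref{LEMtrunc} with $s=y$ gives $B(y) \leq C\, \E \min(y,S^2/y)$. From one non-flat level to the next, $\Phi$ increases by a factor of at least $3/2$. Therefore, on $\{S>0\}$,
\[
\sum_{y \textrm{ not flat}} \phi(y) \min(y,S^2/y) \leq \sum_{y \leq S,\ y \textrm{ not flat}} \Phi(y) + \phi(S) \sum_{y>S} \frac{S^2}{y} \leq 3\Phi(S)+2\Phi(S).
\]
Taking expectations completes the proof.
\end{proof}

The following estimate is the main step. It is here that we use the finite horizon and the bound on the switching intensity.

\begin{lem} \label{LEMjump}
For each $n \geq 8$, let $y_n$ be any power of two in the interval $[(n-6)!,(n-5)!)$. If $\E\,\Psi(A)<\infty$, then $\sum_{n \geq 8} \eps_n \Gamma(y_n)<\infty$.
\end{lem}

\begin{proof}
As $\Gamma \leq z_0$, we may discard the indices with $\eps_n<n^{-2}$. All sums over $n$ in this proof run over the remaining indices $n \geq 8$. For these,
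\begin{equation} \label{EQNgood}
\psi(n!) = \eps_n^{1+\theta} \geq n^{-4}, \qquad y_n \leq (n-5)! \leq n^{-4}\, n! \leq \Psi(n!) .
\end{equation}

\emph{Step 1: splitting the jumps.} We claim that for $0<\eps \leq 1$, $z \geq 0$ and $w \geq -z$,
\begin{equation} \label{EQNsplit}
\Delta_{F_y}(z,w) \leq 2y\, \ind_{\{z>y/2\}} + \frac{z}{\eps}\, \ind_{\{\eps y/2<z \leq 2y\}} + w\, \ind_{\{z \leq 2y,\ w>\max(z/\eps,\,y/2)\}} .
\end{equation}
If $z>2y$, then $F_y'(z)=0$ and the left-hand side is at most $2y$. Let $z \leq 2y$. The left-hand side is always at most $|w|$, and it vanishes if both $z$ and $z+w$ are at most $y$. If $w \leq z$, it is therefore at most $2y$ and vanishes unless $z>y/2$. If $w>z$, it is at most $w$ and vanishes unless $w>y/2$. In this last case, the second term of (\ref{EQNsplit}) covers $w \leq z/\eps$ and the third covers $w>z/\eps$.

Apply (\ref{EQNsplit}) with $y=y_n$ and $\eps=\eps_n$, multiply by $\eps_n$ and sum over $n$. The $y_n$ are distinct powers of two, so the first terms add up to at most $8z$. For all large $n$, the interval $(\eps_n y_n/2,\,2y_n]$ lies in $[(n-9)!,(n-4)!]$. These intervals therefore have bounded overlap, and the second terms add up to at most $Cz$. The total contribution of the first two terms to $\sum_n \eps_n\Gamma(y_n)$ is at most
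\[
C\Lambda\, \E \int_0^T Z(t) \ud t \leq C \Lambda T z_0 .
\]

\emph{Step 2: truncating the third term.} Let $s$ range over the numbers $2^k \leq 2y_n$, $k \in \mathbb{Z}$, and define
\[
Q_{n,s}(t) := \sum_{j \neq i} \int_0^t H_{ij}\, \ind_{\{s/2<Z \leq s,\ H_{ij}>\max(Z/\eps_n,\,y_n/2)\}}\, \lambda_{ij} \ud t', \qquad
U_n := \sum_s \min(Q_{n,s}(T),s).
\]
Since $H$ vanishes after $Z$ reaches zero, the third term of (\ref{EQNsplit}) contributes $\sum_s \E\, Q_{n,s}(T)$ to the bound on $\Gamma(y_n)$. Take $F(z)=s(1-e^{-z/s})$. For $z \leq s$ and $w>s/2$,
\[
\Delta_F(z,w) = s e^{-z/s} \big( w/s-1+e^{-w/s} \big) \geq \frac{w}{5e} \geq \frac{w}{14} .
\]
Thus $\ud Q_{n,s} \leq 14 \ud V^F$, and Lemma \ref{LEMtrunc} gives $\sum_s \E\, Q_{n,s}(T) \leq 15\, \E U_n$. It remains to prove the pathwise inequality
\begin{equation} \label{EQNpathwise}
\sum_n \eps_n U_n \leq C\,\Psi(A).
\end{equation}

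\emph{Step 3: three bounds on $U_n$.} We may assume $0<A<\infty$. For every $v>0$,
\[
\sum_{j \neq i} \int_0^T H_{ij}\, \ind_{\{H_{ij}>v\}}\, \lambda_{ij} \ud t \leq A^r v^{1-r}.
\]
We deduce that
\begin{equation} \label{EQNthree}
U_n \leq 4y_n, \qquad U_n \leq C \eps_n^\theta A, \qquad U_n \leq A\,(2A/y_n)^{r-1}.
\end{equation}
The first bound is the sum of all $s$. For the second, take $v=s/(2\eps_n)$ to get $Q_{n,s}(T) \leq \tilde A^r s^{1-r}$ with $\tilde A := (2\eps_n)^\theta A$. Then sum $s$ over $s \leq \tilde A$ and sum $\tilde A^r s^{1-r}$ over $s>\tilde A$; both series are geometric because $r>1$. For the third, take $v=y_n/2$ and note that the sets $\{s/2<Z \leq s\}$ are disjoint.

\emph{Step 4: summation.} If $n! \leq A$, then $y_n \leq \Psi(A)$ by (\ref{EQNgood}). By the first bound in (\ref{EQNthree}), these indices contribute at most $8\Psi(A)$ to (\ref{EQNpathwise}).

If $n!>A$, then
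\begin{equation} \label{EQNlower}
\Psi(A) \geq A\,\psi(n!) = A\,\eps_n^{1+\theta} \geq A\,n^{-4},
\end{equation}
and the second bound in (\ref{EQNthree}) gives $\eps_n U_n \leq C\Psi(A)$. Fix an integer $m$ with $(m-6)(r-1) \geq 6$. We use the last estimate for the indices with $n!>A$ for which either $n \leq m$ or $(n-m)! \leq A$. There are at most $2m$ of them. For every other index with $n!>A$,
\[
\frac{A}{y_n} \leq \frac{(n-m)!}{(n-6)!} \leq C n^{-(m-6)} .
\]
The third bound in (\ref{EQNthree}) and (\ref{EQNlower}) then give $\eps_n U_n \leq C A n^{-6} \leq C n^{-2} \Psi(A)$. This proves (\ref{EQNpathwise}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{THMwald}]
For $n \geq 8$, the interval $[(n-6)!,(n-5)!)$ contains at least $\lfloor \log_2(n-5) \rfloor \geq C^{-1}\log(en)$ powers of two. Let $y_n$ be one of them at which $B$ is smallest. The intervals are disjoint and $\phi \geq \phi(n!)$ on the $n$th one, so Lemma \ref{LEMbrown} gives
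\begin{equation} \label{EQNBsum}
\sum_{n \geq 8} c_n B(y_n) \leq C \sum_{k \geq 0} \phi(2^k) B(2^k) < \infty .
\end{equation}
If the chain is cyclic, then (\ref{EQNBsum}) and Lemma \ref{LEMjump} show that $\sum_n \mu_n (B(y_n)+\Gamma(y_n))<\infty$. By (\ref{EQNtest}),
\begin{equation} \label{EQNliminf}
\liminf_{n \to \infty} \big( B(y_n)+\Gamma(y_n) \big) = 0 .
\end{equation}

If the chain is acyclic, then there are at most $D-1$ switching times $\tau_k$, and $\E(Z(\tau_k)\ind_{\{\tau_k \leq T\}}) \leq z_0$ for each. The compensation formula gives
\[
\sum_{j \neq i} \E \int_0^T (Z+H_{ij}) \lambda_{ij} \ud t \leq (D-1) z_0 .
\]
As $|H_{ij}| \leq (Z+H_{ij})+Z$ for almost every $t$, it follows that $\E\|H\|_1<\infty$. Now $\Delta_{F_y}(z,w)$ is at most $|w|$ and vanishes for large $y$, so $\Gamma(y) \to 0$ by dominated convergence. With (\ref{EQNBsum}) and (\ref{EQNtest}), this again yields (\ref{EQNliminf}).

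In both cases (\ref{EQNdefect}) shows that $\E Z(T) \geq z_0$. Return to the original local martingale $L$. By (\ref{EQNcompare}), $\E (z_0+L(T))^+ \geq z_0$, which is the inequality
\[
\E \min(L(T)^-,z_0) \leq \E\, L(T)^+ .
\]
Letting $z_0 \to \infty$ gives $\E\, L(T)^- \leq \E\, L(T)^+$. The same argument for $-L$ gives the reverse inequality.
\end{proof}

\section{Sharpness of the series test} \label{SECsharp}

We now show that the maximum principle fails whenever the series converges. In the first example below, the moment conditions hold for every admissible control. The second shows that Theorem \ref{THMsmp} is not restored by requiring the adjoint solution to be square-integrable, or even bounded.

\begin{thm} \label{THMsharp}
Fix the chain, the horizon, $r \in (1,\infty)$ and the gauges, and suppose that $\sum_n \mu_n<\infty$.
\begin{enumerate}
\item[(a)] There is a scalar problem with a compact control set and bounded smooth coefficients, an admissible $\hat u$ and an adjoint solution satisfying (H1)--(H3), such that (\ref{EQNmomK}) and (\ref{EQNmomH}) hold for every admissible $u$, but $\hat u$ is not optimal.
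\item[(b)] There is a problem with linear coefficients and $N=2D+1$, an admissible $\hat u$ with $R(\hat u)=0$, and a bounded adjoint solution satisfying (H1)--(H3), with the following property. For every $\nu>0$, some admissible $u$ satisfies (\ref{EQNmomK}), (\ref{EQNmomH}), $J(u)=1$ and $\mathrm{var}(R(u)) \leq \nu$.
\end{enumerate}
If the chain is cyclic and $\Phi(y) \equiv y$, then $\hat q=0$ and $\sigma=\hat\sigma$ for the competitors in both parts, so that Donnelly's two Brownian conditions hold as well.
\end{thm}

Both examples come from a local martingale which starts at $1$ and ends at $0$.

\begin{prop} \label{PROPdoubling}
If $\sum_n \mu_n<\infty$, then there is a pair of integrands $(K,H)$ such that $Z := 1+L$ is non-negative, $Z(T)=0$ a.s., and the following hold.
\begin{enumerate}
\item[(i)] Only the first coordinate $K_1$ of $K$ is non-zero. It is the left-continuous version of an adapted c\`adl\`ag process, and $\E\,\Phi(\|K\|)<\infty$.
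\item[(ii)] $H=\sum_n H^n$, where each $H^n$ is previsible and bounded by a constant, a.s. only finitely many $H^n$ are non-zero, and
\[
\sum_n \E\,\Psi(A_n)<\infty, \qquad \textrm{where } A_n := \bigg( \int_0^T \max_{i \neq j} |H^n_{ij}(t)|^r \ud t \bigg)^{1/r}.
\]
In particular, $\E\,\Psi(\|H\|_r)<\infty$.
\end{enumerate}
If the chain is cyclic and $\Phi(y) \equiv y$, then $K=0$.
\end{prop}

\begin{rmk}
The construction is a doubling strategy, as in \citet{harrison}, and $Z$ is the amount still to be won. Its Brownian stages use the time change of \citet{dudley}. Factorial levels also occur in an infinite-horizon example of \citet[Example 3.2]{hulley}. The point here is the choice of the durations. A bet on the chain at the level $n!$ which lasts for a time $\delta$ adds about $\delta^{-\theta}\psi(n!)$ to the moment in (\ref{EQNmomH}). Both the durations and these costs must be summable, and they balance at $\delta=\eps_n$.
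\end{rmk}

\begin{proof}[Proof of Proposition \ref{PROPdoubling}]
Call $n$ a \emph{switching index} if the chain is cyclic and $\eps_n \leq c_n$, and a \emph{Brownian index} otherwise. Then $\mu_n=\eps_n$ in the first case and $\mu_n=c_n$ in the second. For $n/2 \leq k \leq n$ we have $\mu_k \geq \mu_n/4$, so the convergence of the series implies $\sup_n n\mu_n<\infty$. Put $\delta_n := \kappa\eps_n$ for switching indices and $\delta_n := \kappa 2^{-n}$ for Brownian indices, where $\kappa>0$ is so small that
\begin{equation} \label{EQNdelta}
\sum_n \delta_n<T \qquad \textrm{and} \qquad \Lambda\delta_n \leq \frac{1}{n+1}, \quad \forall n \geq 1 .
\end{equation}
If the chain is cyclic, let $I^\circ$ be the set of states from which a cycle can be reached. It contains $i_0$. For each $i \in I^\circ$ choose $i^+ \in I^\circ$ with $g_{ii^+}>0$.

The process $Z$ is built in consecutive stages, starting from $Z(0)=1$. Let $\rho$ be either $0$ or the end of a stage, and write $z := Z(\rho)$ and $i := \alpha(\rho)$. If $z=0$, all integrands are zero after $\rho$. If $n! \leq z<(n+1)!$, we play stage $n$ on an interval $(\rho,\rho']$, as follows. Integrands which are not specified are zero.

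\emph{Switching index.} Let $\rho'$ be the earlier of $\rho+\delta_n$ and the next switch. With $\ell(t) := z(1-(t-\rho)/\delta_n)$, set
\[
H_{ij}(t) := -\ell(t) \quad \textrm{for } j \notin \{i,i^+\}, \qquad
H_{ii^+}(t) := \frac{1}{g_{ii^+}} \bigg( \frac{z}{\delta_n} + \ell(t) \sum_{j \notin \{i,i^+\}} g_{ij} \bigg).
\]
The drift of $Z$ before the switch is $-z/\delta_n$, so $Z=\ell$ on $[\rho,\rho')$. If the stage ends with a switch to $i^+$, then $Z(\rho') \geq z/(\Lambda\delta_n) \geq (n+1)!$. Otherwise $Z(\rho')=0$.

\emph{Brownian index.} The process
\[
Y(t) := z+\int_\rho^t (\rho+\delta_n-s)^{-1/2} \ud W_1(s)
\]
is a Brownian motion run on a clock which tends to infinity as $t \uparrow \rho+\delta_n$. It therefore leaves $(0,(n+1)!)$ strictly before $\rho+\delta_n$. Let $\rho'$ be the earlier of this exit time and the next switch. Put $a(t) := \exp(|g_{ii}|(t-\rho))$, which lies in $[1,2]$ by (\ref{EQNdelta}), and set
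\[
K_1(t) := a(t)(\rho+\delta_n-t)^{-1/2}, \qquad H_{ij}(t) := -a(t)Y(t) \quad \textrm{for all } j \neq i .
\]
Then $Z=aY$ until the chain switches, and a switch sends $Z$ to zero. Again $Z(\rho')$ is either zero or at least $(n+1)!$.

In the cyclic case, play continues only if the regime is unchanged or has moved to $i^+$, so every stage starts in $I^\circ$. The indices of the stages increase strictly, so by (\ref{EQNdelta}) all stages end before $T$. The process stopped after $k$ stages is a non-negative local martingale, and a further stage is played only if it has reached $(k+1)!$. This has probability at most $1/(k+1)!$. Hence a.s. only finitely many stages are played, the integrands have bounded paths, and $Z(T)=0$.

Let $K^n$ and $H^n$ be the integrands restricted to stage $n$, and let $z_n$ be the value of $Z$ at the start of that stage. All three are zero if the stage is not played. Optional stopping gives
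\begin{equation} \label{EQNmass}
\E z_n \leq 1 .
\end{equation}
For a switching index, $|H^n_{ij}| \leq C z_n/\delta_n$ on an interval of length at most $\delta_n$, so $A_n \leq C z_n \delta_n^{-\theta}$. As $z_n \geq n!$ when the stage is played,
\begin{equation} \label{EQNcostone}
\Psi(A_n) \leq C z_n \delta_n^{-\theta} \psi(n!) \leq C z_n \eps_n = C z_n \mu_n .
\end{equation}
For a Brownian index, $|H^n_{ij}| \leq 2(n+1) z_n$, so
\begin{equation} \label{EQNcosttwo}
\Psi(A_n) \leq A_n \leq C (n+1) 2^{-n/r} z_n .
\end{equation}
Since $z_n<(n+1)!$, each $H^n$ is bounded by a constant. Now (ii) follows from (\ref{EQNmass})--(\ref{EQNcosttwo}) and (\ref{EQNgauge}).

In a Brownian stage, $\|K^n\| \leq 2\sqrt\tau$, where, given $\Fil_\rho$, the variable $\tau$ has the law of the exit time from $(0,(n+1)!)$ of a standard Brownian motion started at $z$. The reflection principle gives $\Prob(\sqrt\tau>v \mid \Fil_\rho) \leq z/v$, and Markov's inequality gives the bound $z(n+1)!/v^2$. Using the first bound for $z \leq v \leq (n+1)!$ and the second for larger $v$, we get
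\[
\E\big( \Phi(\|K^n\|) \,\big|\, \Fil_\rho \big) \leq 2\phi(n!)\, \E\big( \max(z,\sqrt\tau) \,\big|\, \Fil_\rho \big) \leq 2\phi(n!)\, z\, (2+\log(n+1)) \leq C z \mu_n .
\]
Together with (\ref{EQNmass}) and (\ref{EQNgauge}), this proves (i). Finally, if the chain is cyclic and $\Phi(y) \equiv y$, then $c_n \geq 1 \geq \eps_n$ and there are no Brownian indices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THMsharp}]
Let $Z$, $K$ and $H$ be as in Proposition \ref{PROPdoubling}.

(a) Take $N=P=1$, $\mathcal{U}=[0,1]$ and
\[
\ud X(t) = u(t) \ud t + \ud W(t), \qquad f(t,x,v,i)=-\tfrac12 v^2, \qquad h=0 .
\]
The Hamiltonian is $-\frac12 v^2+vp+q$, which does not depend on $x$. Hence $(\hat p,\hat q,\hat\eta) := (Z,K_1,H)$ solves (\ref{EQNadjoint}), and (H1)--(H3) hold for the admissible control $\hat u := \min(Z,1)$. For any admissible $u$ we have $|X-\hat X| \leq T$, so $\|K^u\| \leq T\|K\|$ and $\|H^u\|_r \leq T\|H\|_r$. Thus (\ref{EQNmomK}) and (\ref{EQNmomH}) hold. But $\hat u$ is right-continuous with $\hat u(0)=1$, so $J(\hat u)<0=J(0)$.

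(b) Write the state as $x=(x^{(1)},x^{(2)},x^{(3)}) \in \R^D \times \R^D \times \R$ and the control as $(u^{(1)},u^{(2)}) \in \mathcal{U} := \R^D \times \R$. Let $X(0)=0$ and
\[
\ud X^{(1)} = X^{(2)} \ud t, \qquad \ud X^{(2)} = u^{(1)} \ud t, \qquad \ud X^{(3)} = u^{(2)} \ud W_1,
\]
\[
f(t,x,v,i) := -\sum_{j=1}^D g_{ij} x^{(1)}_j - x^{(2)}_i, \qquad h(x,i) := x^{(1)}_i + x^{(3)} .
\]
It\^o's formula for $X^{(1)}_{\alpha(t)}(t)$ gives
\begin{equation} \label{EQNreward}
R(u) = \int_0^T u^{(2)} \ud W_1 + \sum_{j \neq i} \int_0^T \big( X^{(1)}_j-X^{(1)}_i \big) \ud M_{ij} .
\end{equation}
Take $\hat u=0$, so that $\hat X=0$ and $R(\hat u)=0$. If $\unit_1,\ldots,\unit_D$ are the unit vectors of $\R^D$, then
\[
\hat p(t) := (\unit_{\alpha(t)},0,1), \qquad \hat q := 0, \qquad \hat\eta_{ij} := (\unit_j-\unit_i,0,0)
\]
is a bounded solution of (\ref{EQNadjoint}). For every $i$, the function $\Ham(t,x,v,i,\hat p(t),\hat q(t))$ is linear in $x$ and independent of $v$. So (H1)--(H3) hold, and $(K^u,H^u)$ are the integrands in (\ref{EQNreward}).

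We steer these integrands close to $(-K,-H)$. Define the $\R^D$-valued process $\xi^n$ as follows: on $\{\alpha(t_-)=i\}$ put $\xi^n_i(t) := 0$ and $\xi^n_j(t) := H^n_{ij}(t)$ for $j \neq i$. Extend $\xi^n$ by zero to negative times, and let $\xi := \sum_n \xi^n$. Let $\chi_n$ be a smooth probability density with compact support in $(0,\infty)$. Since $\xi^n$ is bounded, we can concentrate $\chi_n$ so near the origin that
\begin{equation} \label{EQNmollify}
\bigg( \E \int_0^T |\chi_n * \xi^n-\xi^n|^2 \ud t \bigg)^{1/2} \leq 2^{-n} \sqrt{\frac{\nu}{2\Lambda}} .
\end{equation}
The sum $X^{(1)} := -\sum_n \chi_n * \xi^n$ has a.s. finitely many non-zero terms. It is adapted, has smooth paths, and vanishes together with its derivative at time $0$. It is therefore the first state component for the control
\[
u^{(1)}(t) := \frac{\mathrm{d}^2}{\mathrm{d}t^2} X^{(1)}(t), \qquad u^{(2)}(t) := -K_1(t_+).
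\]
Since $L(T)=-1$, equation (\ref{EQNreward}) becomes
\[
R(u) = 1 + \sum_{j \neq i} \int_0^T \Big( (X^{(1)}+\xi)_j-(X^{(1)}+\xi)_i \Big) \ud M_{ij} .
\]
By (\ref{EQNmollify}), the last sum is the terminal value of a square-integrable martingale, with mean zero and variance at most $2\Lambda\, \E \int_0^T |X^{(1)}+\xi|^2 \ud t \leq \nu$. Thus $u$ is admissible and $J(u)=1$. Finally, $\|K^u\|=\|K\|$, and Young's convolution inequality gives $\|H^u\|_r \leq C \sum_n A_n$. Conditions (\ref{EQNmomK}) and (\ref{EQNmomH}) follow from Proposition \ref{PROPdoubling} and (\ref{EQNgauge}).

The last assertion of the theorem holds because $K=0$ in that case.
\end{proof}

\section{Application: logarithmic moment conditions} \label{SECappl}

We say that a set of moment conditions \emph{suffices} for a given chain and horizon if, in every control problem, (H1)--(H3) imply $J(u) \leq J(\hat u)$ for each admissible $u$ satisfying those conditions. By Theorems \ref{THMsmp} and \ref{THMsharp}, conditions (\ref{EQNmomK}) and (\ref{EQNmomH}) suffice if and only if (\ref{EQNtest}) holds.

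\begin{cor} \label{CORlog}
Let $1<r<\infty$ and $\beta_0,\beta \geq 0$. For a cyclic chain, the conditions
\[
\E \frac{\|K^u\|}{\log^{\beta_0}(e+\|K^u\|)}<\infty \qquad \textrm{and} \qquad \E \frac{\|H^u\|_r}{\log^{\beta}(e+\|H^u\|_r)}<\infty
\]
suffice if and only if $\beta_0 \leq 1$ and $\beta \leq 2-1/r$. If $\beta>2-1/r$, they do not suffice even when the first condition is strengthened to $K^u=0$. For an acyclic chain, the first condition alone suffices if and only if $\beta_0 \leq 1$.
\end{cor}

\begin{proof}
The function $y\,(1+(1+\beta)^{-1}\log^+ y)^{-\beta}$ is a gauge comparable to $y/\log^\beta(e+y)$, and similarly for $\beta_0$. Since $\log n! \sim n \log n$,
\[
c_n \asymp n^{-\beta_0} (\log n)^{1-\beta_0}, \qquad \eps_n \asymp (n \log n)^{-\beta r/(2r-1)} .
\]
For large $n$, the first sequence is at least a constant multiple of $1/(n\log n)$ if $\beta_0 \leq 1$, and it is summable otherwise. The same holds for the second sequence with the threshold $\beta \leq 2-1/r$. The result follows from Theorems \ref{THMsmp} and \ref{THMsharp}, where for the statement about $K^u=0$ we take $\Phi(y) \equiv y$.
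\end{proof}

The case $r=2$ gives the exponent $3/2$ stated in the introduction.

\begin{rmk}
For a cyclic chain, the test does not split into one test for each gauge. Divide the integers $n \geq 2$ into consecutive blocks. For $n$ in an odd block keep $\phi$ and $\Psi$ constant on $[(n-1)!,n!]$, and for $n$ in an even block keep $\Phi$ and $\psi$ constant there. Make each block so long that $c_n$ sums to at least $1$ over each odd block and $\eps_n$ does so over each even block. At the $k$th integer lying in an odd block $\psi(n!) \leq 2^{-k}$, and at the $k$th integer lying in an even block $c_n \leq 2^{1-k}$. Thus $\sum_n c_n=\sum_n \eps_n=\infty$ but $\sum_n \mu_n<\infty$. Each of these two gauges suffices when the other is replaced by the identity, yet together they do not.
\end{rmk}

\begin{rmk}
The restriction $r>1$ is essential. For $r=1$ and a cyclic chain, no gauge with $\psi(y) \to 0$ suffices, even with $K^u=0$. To see this, use only switching stages in Proposition \ref{PROPdoubling}, with durations satisfying (\ref{EQNdelta}) and $\psi(1/(\Lambda\delta_n)) \leq 2^{-n}$. A stage started from $z$ now costs at most $Cz\psi(z)$. The stage which follows stage $n$ starts from a value at least $1/(\Lambda\delta_n)$, so by optional stopping its expected cost is at most $C2^{-n}$. The proof of Theorem \ref{THMsharp} then applies unchanged.
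\end{rmk}

\begin{rmk}
The same test describes uniqueness for the simplest adjoint equation, $\ud p = K^\top \ud W+\sum_{j \neq i} H_{ij} \ud M_{ij}$ with $p(T)=0$. Among solutions with $\E\,\Phi(\|K\|)+\E\,\Psi(\|H\|_r)<\infty$, the zero solution is the only one if and only if (\ref{EQNtest}) holds. Necessity is Proposition \ref{PROPdoubling}. For sufficiency, fix $s \in [0,T)$, multiply the integrands by $\mathrm{sign}(p(s))\,\ind_{(s,T]}$, and apply Theorem \ref{THMwald} to the resulting terminal value $-|p(s)|$.
\end{rmk}

\end{document}
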